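# SHORTER PROOFS FOR REGRET AND CURVATURE IN BATCH BAYESIAN OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent matrix analysis of batch Bayesian optimization (BO) bounds the regret of jointly optimized chained batch-UCB and splits acquisition Hessians into a kernel metric and a rank-bounded remainder. We reprove both results with their original hypotheses and constants. The regret proof consists of two chains of scalar inequalities and needs no posterior covariance matrix or Loewner comparison. It shortens the classical GP-UCB argument without changing its mechanism. The curvature proof uses a different method from the original. After the directions toward the data are projected out, the gradient is a continuous scalar times a linear function of the displacement. This identity gives the Hessian decomposition and its coefficient without computing the Hessian of the kernel, the posterior mean, or the posterior variance.

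## 1 INTRODUCTION

Batch BO chooses $q$ evaluations of an unknown function per round by maximizing an acquisition built from a Gaussian-process (GP) posterior. When the $q$ points are optimized together, two questions arise: how solver error affects regret, and what curvature the solver encounters. Anonymous (2027), called *the source* below, answers the first in its Theorem 4.1 and the second in its Theorem 5.1.

The source does not designate one main theorem. Theorem 4.1 is its performance guarantee, while Theorem 5.1 heads its list of contributions. We therefore treat both and keep the source's numbering. Each original proof constructs objects that its conclusion does not need. The regret proof compares two $N\times N$ covariance matrices, although comparing scalar variances suffices. The curvature proof expands the remainder term by term, although the theorem only locates its range.

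This paper provides the following:

- **Regret from scalar inequalities.** One two-sided bound on the acquisition and one product of variances give the regret bound, including its constant and solver-error term (Theorem 4.1).

- **Curvature from first derivatives.** One projection of the gradient gives the Hessian decomposition for expected improvement (EI), including at observed locations (Theorem 5.1).

- **Explicit batch coefficients.** The same projection handles every block of the chained batch-UCB Hessian and identifies the scalar coefficients that the source leaves implicit (Corollary 5.2).

The proofs invoke no result from the source or from the bandit literature.

## 2 Related Work

**Optimism and information gain.** The closest predecessor of our regret proof, apart from the source, is Srinivas et al. (2012, Lemmas 5.2–5.4), which builds on Dani et al. (2008). The combination of optimism, Cauchy–Schwarz, and a determinant product is theirs. Our use of Bernoulli's inequality is the exponentiated form of the scalar estimate of Srinivas et al. Desautels et al. (2014) introduced the batch confidence bounds based on pending locations.

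**Joint batches and inexact maximization.** Daxberger & Low (2017) and Lyu et al. (2019) bound the regret of other jointly optimized acquisitions. Kim et al. (2025) analyze inexact sequential maximization, and Takeno & Iwazaki (2026) improve the batch-size dependence of Thompson sampling. For chained batch-UCB with additive solver error, the source's proof is the only earlier one we know.

**Derivative structure for radial kernels.** De Roos et al. (2021) obtain a metric-plus-low-rank formula for a posterior mean Hessian by direct differentiation, and Ament & Gomes (2022) exploit related structure in derivative kernels. Bodin et al. (2026) use rotational invariance away from the design span to reduce acquisition optimization for an affine surrogate. In rigidity theory, the Hessian of a distance-based energy splits into stress and stiffness terms (Connelly & Whiteley, 1996), and our batch coefficients are the analogue of the stress matrix. Reading a derivative from a continuous factor multiplying the increment is Carathéodory's device (Kuhn, 1991). Our step is to project first, so that this device applies.

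## 3 PRELIMINARIES

**Problem setup.** Let $f$ attain its maximum over a box $\Omega\subset\mathbb R^d$ at $\mathbf x^\star$. The surrogate has constant prior mean $m$, positive semidefinite kernel $k$, and noise variance $\lambda=\sigma_n^2>0$. For a finite list $S$ of locations, with repetitions allowed, let $\mathbf K_S$ be its kernel matrix and $\mathbf k_S(\mathbf x)=(k(\mathbf x,\mathbf p))_{\mathbf p\in S}$. Define

$$
v(\mathbf x\mid S)=k(\mathbf x,\mathbf x)-\mathbf k_S(\mathbf x)^{\mathsf T}(\mathbf K_S+\lambda\mathbf I)^{-1}\mathbf k_S(\mathbf x),
\qquad
D(S)=\det(\mathbf I+\mathbf K_S/\lambda),
\tag{1}
$$

with $v(\mathbf x\mid\emptyset)=k(\mathbf x,\mathbf x)$ and $D(\emptyset)=1$. Thus $v$ is the posterior variance, and the maximal information gain is $\gamma_N=\frac12\sup_{|S|=N}\log D(S)$.

Let $S_t$ list the locations observed before round $t$, so that $S_1$ is the possibly empty initial design. Write $\mu_t$ for the posterior mean at round $t$, and put $\sigma_t^2(\mathbf x\mid S)=v(\mathbf x\mid S_t,S)$.

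**Radial kernels.** Section 5 additionally takes $k(\mathbf x,\mathbf p)=\kappa(\|\mathbf x-\mathbf p\|_{\boldsymbol\Lambda})$, where $\|\mathbf u\|_{\boldsymbol\Lambda}^2=\mathbf u^{\mathsf T}\boldsymbol\Lambda^{-1}\mathbf u$, $\boldsymbol\Lambda\succ0$, and $\kappa(0)=a^2>0$. As in the source, the map $\mathbf u\mapsto\kappa(\|\mathbf u\|_{\boldsymbol\Lambda})$ is $C^2$.

This map is even, so its gradient vanishes at the origin. Restricting it to a line shows that $\kappa$ is $C^2$ with $\kappa'(0)=0$. Hence $g(r)=\kappa'(r)/r$, with $g(0)=\kappa''(0)$, is continuous on $[0,\infty)$, and

$$
\nabla_{\mathbf x}k(\mathbf x,\mathbf p)=g(\|\mathbf x-\mathbf p\|_{\boldsymbol\Lambda})\,\boldsymbol\Lambda^{-1}(\mathbf x-\mathbf p)
\qquad\text{for all }\mathbf x,\mathbf p.
\tag{2}
$$

## 4 Regret from Scalar Inequalities

For a batch $\mathbf X\in\Omega^q$ with rows $\mathbf x_1,\dots,\mathbf x_q$, chained batch-UCB is

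$$
\mathcal U_t(\mathbf X)=\sum_{i=1}^q\Big[\mu_t(\mathbf x_i)+\beta_t^{1/2}\sigma_t(\mathbf x_i\mid\mathbf x_{<i})\Big].
$$

We retain the source's confidence hypothesis.

**Assumption 1** (Hallucinated confidence). *The sequence $\beta_t>0$ is nondecreasing. On an event $\mathcal E$ of probability at least $1-\delta$,*

$$
|\mu_t(\mathbf x)-f(\mathbf x)|\le\beta_t^{1/2}\sigma_t(\mathbf x\mid S)
$$

*holds for every round $t$, every $\mathbf x\in\Omega$, and every list $S$ of at most $q-1$ locations.*

**Theorem 4.1** (Regret of joint batches; Anonymous, 2027). *Suppose that Assumption 1 holds, that $k(\mathbf x,\mathbf x)\le1$, that the hyperparameters are fixed, and that each batch is observed before the next is chosen. Let the selected batches satisfy $\mathcal U_t(\hat{\mathbf X}_t)\ge\sup_{\Omega^q}\mathcal U_t-\epsilon_t$ with $\epsilon_t\ge0$. Then on $\mathcal E$, with $N=qT$,*

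$$
R_N:=\sum_{t=1}^T\sum_{i=1}^q\big[f(\mathbf x^\star)-f(\hat{\mathbf x}_{t,i})\big]
\le\sqrt{C_1N\beta_T\gamma_N}+\sum_{t=1}^T\epsilon_t,
\qquad C_1=\frac8{\log(1+\lambda^{-1})}.
$$

The proof is in Appendix A.2. Its main saving concerns the initial design. The source forms the covariance matrix of all $N$ queries conditioned on that design and imports a log-determinant identity. It then compares this matrix with the prior covariance in the Loewner order and applies Loewner monotonicity of the log-determinant. We instead drop the initial design from each scalar variance, after which the product telescopes.

There are two smaller savings. A pointwise bound on the acquisition makes it unnecessary to examine the variances of a repeated-optimum batch. Keeping the determinant as a product replaces the source's calculus lemma by Bernoulli's inequality.

## 5 Curvature from the Gradient

Fix observations $\mathbf y$ at $S=(\mathbf p_1,\dots,\mathbf p_n)$, and put

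$$
\hat{\boldsymbol\alpha}=(\mathbf K_S+\lambda\mathbf I)^{-1}(\mathbf y-m\mathbf 1),\qquad
\mathbf b(\mathbf x)=(\mathbf K_S+\lambda\mathbf I)^{-1}\mathbf k_S(\mathbf x),\qquad
g_j(\mathbf x)=g(\|\mathbf x-\mathbf p_j\|_{\boldsymbol\Lambda}).
$$

Then $\mu=m+\hat{\boldsymbol\alpha}^{\mathsf T}\mathbf k_S$ and $\sigma^2=a^2-\mathbf b^{\mathsf T}\mathbf k_S$, with $\sigma>0$ by Lemma A.1. Let $\Phi$ and $\phi$ be the standard normal distribution function and density. For constants $f^\star$ and $\xi$, set

$$
\mathrm{EI}=u\,\Phi(z)+\sigma\,\phi(z),\qquad u=s(\mu-f^\star)-\xi,\qquad z=u/\sigma,
$$

where $s=-1$ for minimization and $s=1$ for maximization.

**Theorem 5.1** (EI Hessian; Anonymous, 2027). *For a radial kernel as in Section 3 and any $\mathbf x$, let $V_x=\operatorname{span}\{\boldsymbol\Lambda^{-1}(\mathbf x-\mathbf p_j):j\le n\}$ and*

$$
C=s\,\Phi(z)\,c_\mu+\phi(z)\,c_\sigma,\qquad
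c_\mu=\sum_j\hat\alpha_jg_j,\qquad
c_\sigma=-\frac1\sigma\sum_jb_jg_j .
$$

*Then $\mathbf R(\mathbf x)=\nabla^2\mathrm{EI}(\mathbf x)-C(\mathbf x)\boldsymbol\Lambda^{-1}$ is symmetric and has range in $V_x$. In particular, its rank is at most $\min(n,d)$. For the RBF kernel $\kappa(r)=a^2e^{-r^2/2}$,*

$$
C=-s\,\Phi(z)(\mu-m)+\phi(z)\,\frac{a^2-\sigma^2}{\sigma}.
$$

**Corollary 5.2** (Batch Hessian blocks; Anonymous, 2027). *For the same kernels, append the data locations to the batch by setting $\mathbf x_{q+j}=\mathbf p_j$, and let $W=\operatorname{span}\{\boldsymbol\Lambda^{-1}(\mathbf x_i-\mathbf x_j):i,j\le q+n\}$. For $i,l\le q$, block $(i,l)$ of $\nabla^2\mathcal U_t(\mathbf X)$ equals $c_{il}\boldsymbol\Lambda^{-1}+\mathbf R_{il}$ for a scalar $c_{il}$. The rows and columns of $\mathbf R_{il}$ lie in $W$, and its rank is at most $\min(n+q-1,d)$.*

The source proves Theorem 5.1 by computing six Hessians in turn: those of the distance, the kernel, the mean, the variance, the standard deviation, and EI. It also gives a separate invariance argument for the kernel Hessian at $\mathbf x=\mathbf p_j$.

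Appendix A.3 needs none of these. The gradient of EI is a weighted sum of the vectors $\boldsymbol\Lambda^{-1}(\mathbf x-\mathbf p_j)$. After a displacement $\mathbf h$, all of these vectors equal $\boldsymbol\Lambda^{-1}\mathbf h$ modulo $V_x$. The coefficient $C$ is therefore the sum of the weights, and the weights never have to be differentiated.

## 6 Conclusion and Discussion

Both theorems follow at full strength from short elementary arguments, but the two gains differ in size. For curvature, a single projection replaces the entire second-derivative calculation. For regret, the gain is modest: we remove auxiliary machinery from the source's proof, but we do not have a mechanism simpler than optimism combined with a determinant product. With $q=1$ and no initial design, our regret proof is a condensed form of the one by Srinivas et al. (2012). We do not revisit the source's local gain comparisons or its convergence analysis of Muon.

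## REPRODUCIBILITY STATEMENT

Appendix A contains all proofs, including those of the two classical facts about posterior variances that we use. No claim relies on numerical computation.

## A PROOFS

Appendix A.1 records the classical variance facts. Appendices A.2 and A.3 prove the results of Sections 4 and 5 and are independent of each other.

### A.1 Variance facts

**Lemma A.1** (Variance facts; classical).

*(i) We have $0\le v(\mathbf x\mid S)\le k(\mathbf x,\mathbf x)$, and enlarging $S$ cannot increase $v(\mathbf x\mid S)$. If $k(\mathbf x,\mathbf x)>0$, then $v(\mathbf x\mid S)>0$.*

*(ii) $D(S,\mathbf x)=D(S)\,\big(1+v(\mathbf x\mid S)/\lambda\big)$.*

*Proof.* (i) Completing the square gives

$$
v(\mathbf x\mid S)=\min_{\mathbf c}\Big\{\big[k(\mathbf x,\mathbf x)-2\mathbf c^{\mathsf T}\mathbf k_S(\mathbf x)+\mathbf c^{\mathsf T}\mathbf K_S\mathbf c\big]+\lambda\|\mathbf c\|^2\Big\}.
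$$

The bracket is nonnegative because $k$ is positive semidefinite. The objective therefore equals $k(\mathbf x,\mathbf x)$ at $\mathbf c=0$ and is positive elsewhere. Padding $\mathbf c$ with zeros gives monotonicity.

(ii) In $\mathbf I+\mathbf K_{(S,\mathbf x)}/\lambda$, use the first $|S|$ rows to clear the first $|S|$ entries of the last row. By (1), the remaining entry is $1+v(\mathbf x\mid S)/\lambda$. □

### A.2 Proof of Theorem 4.1

Fix an outcome in $\mathcal E$. List the queries as $\mathbf z_1,\dots,\mathbf z_N$, by round and then by row, and set

$$
v_j=v(\mathbf z_j\mid S_1,\mathbf z_{<j})\in[0,1],\qquad V=\sum_{j=1}^Nv_j .
$$

Since $S_t$ consists of $S_1$ and all earlier batches, $v_{(t-1)q+i}=\sigma_t^2(\hat{\mathbf x}_{t,i}\mid\hat{\mathbf x}_{t,<i})$.

*Step 1 (regret in terms of $V$).* Let $F(\mathbf X)=\sum_if(\mathbf x_i)$. Summing Assumption 1 over the rows of any batch gives

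$$
0\le\mathcal U_t(\mathbf X)-F(\mathbf X)\le2\beta_t^{1/2}\sum_i\sigma_t(\mathbf x_i\mid\mathbf x_{<i}).
$$

The left inequality yields $qf(\mathbf x^\star)=\sup F\le\sup\mathcal U_t\le\mathcal U_t(\hat{\mathbf X}_t)+\epsilon_t$. The right inequality, $\beta_t\le\beta_T$, and Cauchy–Schwarz then give

$$
R_N-\sum_t\epsilon_t
\le\sum_t\big[\mathcal U_t(\hat{\mathbf X}_t)-F(\hat{\mathbf X}_t)\big]
\le2\sqrt{\beta_T}\sum_j\sqrt{v_j}
\le2\sqrt{N\beta_TV}.
\tag{3}
$$

*Step 2 (bounding $V$).* Bernoulli's inequality states that $(1+c)^\theta\le1+c\theta$ for $c\ge0$ and $\theta\in[0,1]$. Applying it, then Lemma A.1(i), and then Lemma A.1(ii), we obtain

$$
\Big(1+\frac1\lambda\Big)^{V}
\le\prod_j\Big(1+\frac{v_j}\lambda\Big)
\le\prod_j\Big(1+\frac{v(\mathbf z_j\mid\mathbf z_{<j})}\lambda\Big)
=D(\mathbf z_1,\dots,\mathbf z_N)\le e^{2\gamma_N}.
$$

Thus $4V\le C_1\gamma_N$, and (3) finishes the proof. □

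### A.3 Proofs for Section 5

#### A.3.1 Proof of Theorem 5.1

Because $\sigma>0$, EI is a smooth function of the values $k(\mathbf x,\mathbf p_j)$. It is therefore $C^2$ on $\mathbb R^d$, and $\mathbf R$ is symmetric.

*Step 1 (the gradient).* The terms of $\nabla\mathrm{EI}$ containing $\nabla z$ sum to $(u-\sigma z)\phi(z)\nabla z=0$. Hence $\nabla\mathrm{EI}=s\Phi(z)\nabla\mu+\phi(z)\nabla\sigma$. Substituting

$$
\nabla\mu=\sum_j\hat\alpha_j\nabla_{\mathbf x}k(\mathbf x,\mathbf p_j),\qquad
\nabla\sigma=-\frac1\sigma\sum_jb_j\nabla_{\mathbf x}k(\mathbf x,\mathbf p_j),
$$

and using (2), we find

$$
\nabla\mathrm{EI}(\mathbf x)=\sum_jw_j(\mathbf x)\,\boldsymbol\Lambda^{-1}(\mathbf x-\mathbf p_j),
\qquad
w_j=g_j\Big(s\Phi(z)\hat\alpha_j-\frac{\phi(z)b_j}\sigma\Big).
\tag{4}
$$

The weights are continuous, and $\sum_jw_j=C$.

*Step 2 (projection).* Fix $\mathbf x$ and let $\mathbf P$ be the orthogonal projector onto $V_x^\perp$. For every $j$ we have $\mathbf P\boldsymbol\Lambda^{-1}(\mathbf x+\mathbf h-\mathbf p_j)=\mathbf P\boldsymbol\Lambda^{-1}\mathbf h$. By (4) and the continuity of $C$,

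$$
\mathbf P\,\nabla\mathrm{EI}(\mathbf x+\mathbf h)
=C(\mathbf x+\mathbf h)\,\mathbf P\boldsymbol\Lambda^{-1}\mathbf h
=C(\mathbf x)\,\mathbf P\boldsymbol\Lambda^{-1}\mathbf h+o(\|\mathbf h\|).
\tag{5}
$$

By the definition of the derivative, $\mathbf P\nabla^2\mathrm{EI}(\mathbf x)=C(\mathbf x)\mathbf P\boldsymbol\Lambda^{-1}$. Thus $\mathbf P\mathbf R(\mathbf x)=0$, so the range of $\mathbf R(\mathbf x)$ lies in $V_x$, whose dimension is at most $\min(n,d)$.

For the RBF kernel, $g=-\kappa$. Therefore $c_\mu=-\hat{\boldsymbol\alpha}^{\mathsf T}\mathbf k_S=-(\mu-m)$ and $c_\sigma=\mathbf b^{\mathsf T}\mathbf k_S/\sigma=(a^2-\sigma^2)/\sigma$. □

#### A.3.2 Proof of Corollary 5.2

*Step 1 (the gradient).* The formula for $\mathcal U_t$ expresses it as a function $\Psi$ of the values $k_{ij}=k(\mathbf x_i,\mathbf x_j)$, with one variable for each unordered pair of distinct indices in $\{1,\dots,q+n\}$. The diagonal kernel values and the prior mean are constants. The matrices inverted in this formula are positive definite, and the variances under its square roots are positive by Lemma A.1(i). Hence $\Psi$ is smooth near these values and $\mathcal U_t$ is $C^2$. By (2), for $i\le q$,

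$$
\nabla_{\mathbf x_i}\mathcal U_t=\sum_{j\ne i}w_{ij}\,\boldsymbol\Lambda^{-1}(\mathbf x_i-\mathbf x_j),
\qquad
w_{ij}=w_{ji}=g(\|\mathbf x_i-\mathbf x_j\|_{\boldsymbol\Lambda})\,\frac{\partial\Psi}{\partial k_{ij}},
$$

where $j$ ranges over both batch and data indices. For $i,l\le q$, define the continuous functions

$$
c_{ii}=\sum_{j\ne i}w_{ij},\qquad c_{il}=-w_{il}\quad(l\ne i).
$$

*Step 2 (projection).* Fix $\mathbf X$, let $\mathbf P$ be the orthogonal projector onto $W^\perp$, and let $\mathbf X^{\mathbf h}$ be the batch with row $l$ displaced by $\mathbf h$. The difference $\mathbf x_i-\mathbf x_j$ changes by $(\delta_{il}-\delta_{jl})\mathbf h$, where $\delta_{il}$ is the Kronecker delta. Consequently,

$$
\mathbf P\,\nabla_{\mathbf x_i}\mathcal U_t(\mathbf X^{\mathbf h})=c_{il}(\mathbf X^{\mathbf h})\,\mathbf P\boldsymbol\Lambda^{-1}\mathbf h .
$$

As in (5), continuity gives $\mathbf P\mathbf R_{il}=0$, so the columns of $\mathbf R_{il}$ lie in $W$. Symmetry of the Hessian and of $(c_{il})$ gives $\mathbf R_{il}^{\mathsf T}=\mathbf R_{li}$, so its rows lie in $W$ as well. Finally, the $n+q-1$ vectors $\boldsymbol\Lambda^{-1}(\mathbf x_j-\mathbf x_1)$, $j\ge2$, span $W\subseteq\mathbb R^d$, which gives the rank bound. □
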